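# A Square-Root Barrier for the Submodular Matchoid Secretary Problem with Shortlists

Claude

*Autonomous unpublished manuscript*

## Abstract

For the monotone submodular secretary problem under a $p$-matchoid constraint of rank $k$, Shadravan obtained a competitive ratio of about $1/(p+1)$ with a shortlist of size $\tilde O(k/\epsilon)$. We study how far a longer shortlist and unlimited computation can raise this ratio.

First, we show that for all $k\ge p$, no algorithm with a shortlist of size $2^{k/\sqrt p}$ has ratio better than $p^{-1/2+o(1)}$. The bound is unconditional. It holds for matchings in a hypergraph that is known in advance, with edges of size at most $p$ and parallel edges allowed.

Next, for such hypergraph matching constraints, we give an exponential-time algorithm with ratio $\Omega\big(1/(\sqrt p\,\log^{3/2}(pk))\big)$ and a shortlist of size $(pk)^{O(p)}\log n$, where $n$ is the number of items. For these constraints the exponent $1/2$ is therefore exact when $p^2\le k\le 2^{p^{o(1)}}$ and $n\le 2^{k^2}$.

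## 1 Introduction

In a submodular secretary problem, $n$ items are presented in random order, and each must be accepted or rejected on arrival. The accepted set has to be feasible, and a monotone submodular function measures its quality.

Agrawal, Shadravan and Stein [3] let the algorithm accept a larger *shortlist* and pick a feasible subset at the end. Under a cardinality constraint $k$, they reach the ratio $1-1/e-\epsilon-O(1/k)$ with $O_\epsilon(k)$ shortlisted items. They also prove that no algorithm with a shortlist of size $o(n)$ beats $7/8+o(1)$.

Shadravan [14] extended the model to $p$-matchoids. He obtained the ratio $\frac1{p+1}(1-e^{-(p+1)}-\epsilon)$ with a shortlist of size $\tilde O(k/\epsilon)$, which nearly matches the offline greedy algorithm. In polynomial time the order $1/p$ cannot be improved, under standard complexity assumptions [12]. That hardness says nothing about the cost of deciding online.

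**The shortlist model.** For a linear objective on the edges of a hypergraph, this cost is only a constant factor once the shortlist has size $(pk)^{O(p)}$ (Remark 2). We show that for a submodular objective it is at least about $\sqrt p$, and that it stays so until the shortlist is exponential in $k$.

### 1.1 Problem definition

The $n$ items arrive in uniformly random order. The objective $f$ is monotone and submodular, with $f(\emptyset)=0$. The feasible sets form a $p$-matchoid $\mathcal I$ whose largest member has size $k\ge2$. The algorithm knows $n,k,p$. As in [3], it may evaluate $f$ on any set of items that have arrived. An item can join the shortlist $A$ only on arrival. The competitive ratio is the worst-case value of $\mathrm{ALG}/\mathrm{OPT}$, where
$$\mathrm{ALG}=\mathbb E\Big[\max_{S\subseteq A,\ S\in\mathcal I}f(S)\Big],\qquad \mathrm{OPT}=\max_{S\in\mathcal I}f(S).$$

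A *buffer* of size $L$ is more powerful than a shortlist of size $L$. It holds at most $L$ items at a time, and items may be evicted permanently to make room.

### 1.2 Related Work

In one random-order pass, Buchbinder, Feldman, Liu and Sarkar [6] approach the ratio $1/(p+1)$ in fixed-parameter time, and Aggarwal [2] slightly exceeds it. For a cardinality constraint and no shortlist, Abdi et al. [1] show that the optimal ratio tends to $1-1/e$.

Three unconditional lower bounds are close to ours. Each gives a ratio near $1/p$, but against a weaker class of algorithms.

- Feldman, Norouzi-Fard, Svensson and Zenklusen [7] treat adversarial order. When the matroids can be accessed individually, their memory bound is at most $2^{O(p)}$.
- Aggarwal [2] treats random order. There the algorithm has a single oracle for the whole constraint, and it can query only items that it can reconstruct from memory.
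- Fotakis, Platanos and Tolias [8] prove a lower bound for prophet inequalities in every arrival order, without a shortlist.

None of these rules out a constant ratio in the shortlist model with $\mathrm{poly}(k)$ items and fixed $p$.

Our construction uses several known ideas. We hide one complete group among many incomplete ones, as in [4]. We encode a constraint satisfaction problem by set packing, as in [12], using the bound of [8] on product dimension. We also use expander codes [15] and the rank functions of Balcan and Harvey [5]. Our algorithm combines sample-based filtering [11, 6] with fingerprints in the style of Kleitman and Winston [10]. Rubinstein [13] uses a related counting argument for downward-closed constraints.

### 1.3 Our Results

**Theorem 1.** *Let $k\ge p\ge2$. Every randomized algorithm with a shortlist or buffer of size at most $2^{k/\sqrt p}$ has competitive ratio at most*
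$$\frac{2^{O(\sqrt{\log p})}}{\sqrt p}$$
*on $p$-matchoids of rank $k$. This holds with unlimited computation and queries, for a hypergraph matching constraint that is known in advance, and with $n\le 2^{k^2}$.*

**Theorem 2.** *Consider hypergraph matching constraints with edges of size at most $p$, where each item reveals its edge on arrival. There is an algorithm with competitive ratio $\Omega\big(1/(\sqrt p\,\log^{3/2}(pk))\big)$ and a shortlist of size $(pk)^{O(p)}\log n$. It takes exponential time and queries items that it has not shortlisted.*

**Corollary 1.** *There is a constant $c$ with the following property. Let $p\to\infty$, let $p^2\le k\le 2^{p^{o(1)}}$, and consider hypergraph matching constraints with $n\le 2^{k^2}$. For every shortlist size between $(pk)^{cp}$ and $2^{k/\sqrt p}$, the optimal competitive ratio is $p^{-1/2\pm o(1)}$.*

Theorem 1 applies to every fixed $p$ and arbitrarily large $k$. We do not prove that it is tight when $k$ exceeds $2^{p^{o(1)}}$, or for matchoids built from general matroids.

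## 2 Preliminaries

We write $\Delta(x|S)=f(S+x)-f(S)$, and $\log$ has base two.

**Definition 1 (Matchoids).** A $p$-matchoid is given by a collection of matroids such that each item lies in at most $p$ of their ground sets. A set is feasible if its restriction to each ground set is independent.

In a *hypergraph matching constraint*, each item has an edge, which is a nonempty set of at most $p$ vertices. Several items may have the same edge. A set of items is feasible if their edges are pairwise disjoint. This is a $p$-matchoid with one rank-one matroid per vertex.

The next two lemmas are standard.

**Lemma 1.** *We have $f(A)\le f(B)+\sum_{x\in A}\Delta(x|B)$. If a random subset of $A$ contains each item with probability at least $q$, its expected value is at least $qf(A)$.*

**Lemma 2 (Chernoff bound).** *If $X$ is a sum of independent Bernoulli variables with mean $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mu$.*

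Friedman's theorem [9] and the expander mixing lemma give the following. We call the vertices and edges of this graph *nodes* and *links*.

**Lemma 3.** *Let $d=10^6$. For every large $\nu$ there is a $d$-regular graph on $\nu$ nodes in which every node set $S$ induces average degree at most $d(|S|/\nu+0.01)$.*

The last lemma is a form of the product dimension bound of Fotakis, Platanos and Tolias [8]. Appendix A gives a short proof with the parameters we need.

**Lemma 4.** *For every $m\ge2$ there are sets $Q(\sigma,a)$, for $\sigma\in\{0,1\}^m$ and $a\in[m]$, each of size at most $m2^{O(\sqrt{\log m})}$, with the following property. For $a\ne a'$, the sets $Q(\sigma,a)$ and $Q(\sigma',a')$ are disjoint if and only if $\sigma=\sigma'$.*

## 3 Matchoid Constraints: the Lower Bound

Theorem 1 rests on the following example.

**Proposition 1.** *Let $g$ be a large integer and let $k\ge g^2$. There are $g^k$ disjoint groups of $k$ items, a hypergraph matching constraint of rank $k$ on these items, and a monotone submodular function $F$ with $F(\emptyset)=0$, such that:*

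1. *Every edge has size at most $g^22^{O(\sqrt{\log g})}$.*
2. *Every group $G$ is feasible and has $F(G)=k$.*
3. *Every feasible set $W$ has $F(W)\le\max_G|W\cap G|+O(k\log^3g/g)$.*

**Proof overview.** The groups correspond to the words of a code. The constraint forces every large feasible set to follow a single approximate codeword, which we call its center. The objective makes items that follow a common center redundant, unless they belong to that center's own group. Finally, most items are made worthless at random. Some group survives intact, but an online algorithm cannot tell which one in time.

### 3.1 Construction description

Put
$$\nu=\lceil k/g\rceil,\qquad \rho=\frac1{1000\log g},\qquad D=\lceil1000\,g\log^2g\rceil,\qquad \ell=\lceil3\log g\rceil,$$
and take the graph of Lemma 3 on $\nu$ nodes.

**The code.** A *view* is a node together with a label in $\{0,1\}^D$ for each of its $d$ links. We will fix a set of *allowed* views.

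A *near-word* $X$ is a set of allowed views at distinct nodes that agree on common links and omit at most $\rho\nu$ nodes. Let $\mathrm{miss}(X)$ be the number of omitted nodes. A *word* is a near-word that omits none.

**Lemma 5.** *One can choose the allowed views and a family $\mathcal C$ of near-words, called centers, so that:*

- *(a) There are at least $g^k$ words, and each is a center.*
- *(b) Every near-word $X$ has a center that shares a view with it at all but $18\,\mathrm{miss}(X)$ nodes.*
- *(c) Every nonempty family of at most $g^3$ centers has a member with at least $\nu/2$ views that belong to no other member.*

The proof is in Appendix A. Fix $g^k$ of the words.

**The items.** Give each link $g$ copies, called *hubs*.

- A *probe* is a node together with two hubs of each of its links. It *reads* these hubs. In a random probe, the node and then the hubs are chosen uniformly and independently.
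- A *test* is a list of $\ell$ probes.
- A *position* is a list of $g$ tests.

Lemma 6 below fixes $k$ positions, and we regard their $kg$ tests as distinct. The items are the pairs $(X,i)$, where $X$ is a fixed word and $i$ is a position. The $k$ items of one word form a group.

Item $(X,i)$ gives each hub read by $i$ the label that $X$ gives to the hub's link. A set of items is *consistent* if their positions are distinct and no hub receives two different labels.

An *atom* is a test together with a view at each of its nodes. For a center $C$, let $\mathrm{at}(C)$ be the set of atoms whose views all belong to $C$. Let $\mathrm{at}(X,i)$ consist of the $g$ atoms of $\mathrm{at}(X)$ whose tests lie in position $i$. We extend $\mathrm{at}$ to sets by taking unions.

**Lemma 6.** *There are $k$ positions such that:*

- *(a) Each hub is read by at most $D$ positions.*
- *(b) For every set $S$ of at most $\nu/2$ nodes, at most $2\nu$ tests have all their nodes in $S$.*
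- *(c) Every consistent set $W$ has a center $C$ with $|\mathrm{at}(W)\setminus\mathrm{at}(C)|=O(k\log^3g)$.*

**The constraint.** For each hub, take a separate copy of the set system of Lemma 4 with $m=D$. Number the positions that read this hub by distinct elements of $[D]$.

The edge of $(X,i)$ contains one vertex reserved for position $i$. For every hub that $i$ reads, it also contains the set $Q(\sigma,a)$ in that hub's copy. Here $\sigma$ is the label that the item gives to the hub, and $a$ is the number of $i$ there.

By Lemma 4, the feasible sets are exactly the consistent sets. In particular, groups are feasible and the rank is $k$. Each edge has size at most
$$1+2d\ell g\cdot D\,2^{O(\sqrt{\log D})}=g^22^{O(\sqrt{\log g})}.$$

**The objective.** For a set $Z$ of atoms and a family $J$ of centers, put
$$\phi(Z,J)=|Z\cup\mathrm{at}(J)|+\sum_{C\in J}\big(4\nu-|\mathrm{at}(C)|\big).$$
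For a family $\mathcal E\subseteq\mathcal C$ of *exempt* centers, define, following [5],
$$r_{\mathcal E}(Z)=\min\Big\{kg,\ \min_{J\subseteq\mathcal C\setminus\mathcal E,\ |J|\le g^2}\phi(Z,J)\Big\}.$$
Now let $\mathcal E$ contain each center independently with probability $1/g$. For a set $S$ of items, let $S_{\mathcal E}$ consist of those whose word is exempt. Define
$$F(S)=\mathbb E_{\mathcal E}\big[r_{\mathcal E}(\mathrm{at}(S_{\mathcal E}))\big].$$

### 3.2 Analysis of the construction

*Proof of Lemma 6.* Sample $2k$ positions, with all probes random and independent. Properties (b) and (c) survive the deletion of positions.

*Property (a).* A probe reads a given hub with probability at most $4/(\nu g)$. So at most $8g\ell\le D/6$ positions read it in expectation. Delete a position if one of its hubs is read by at least $D$ other positions. By Lemma 2, this has probability at most $2d\ell g\,2^{-D}\le1/10$. Hence at least $k$ positions remain with probability at least $4/5$, and we keep exactly $k$.

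*Property (b).* For a fixed $S$, the expected number of such tests is at most $2kg\,2^{-\ell}\le\nu/3$. By Lemma 2 and a union bound, (b) fails with probability at most $2^\nu2^{-2\nu}$.

*Property (c).* Consider any labeling of all the hubs. On each link choose a most common label, and *mark* the hubs that carry it. The chosen labels give a view at every node. Let $V_0$ be the set of nodes where this view is not allowed.

If $|V_0|\le\rho\nu$, the other views form a near-word, and we let $C$ be its center from Lemma 5(b). Otherwise let $C$ be any center. Let $V_1$ be the set of nodes whose view does not belong to $C$. In both cases $|V_1|\le|V_0|/\rho$.

We classify probes and tests as follows.

- A probe *fails* if its two hubs on some link have different labels, or if all its hubs are marked and its node is in $V_0$.
- A probe is *exact* if all its hubs are marked and its node is outside $V_1$.
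- A test *fails* if one of its probes fails. It *strays* if it does not fail and one of its probes is not exact.

These notions depend only on the *pattern* of the labeling: the partition of each link's hubs by label, the marked class, and the sets $V_0,V_1$. There are at most $g^{gd\nu/2}4^\nu=2^{O(k\log g)}$ patterns.

Fix a pattern. Let $\eta_u$ be the probability that a random probe at node $u$ fails, and let $\eta$ be the average of $\eta_u$. Two random hubs of a link disagree with probability at least the fraction of its hubs that are unmarked. So a probe at $u$ contains an unmarked hub with probability at most $2d\eta_u$.

For $u\in V_0$ this gives $\eta_u\ge1-2d\eta_u$, and hence $|V_0|\le(2d+1)\eta\nu$. Therefore
$$\Pr(\text{a test strays})\le\ell\Big(2d+\frac{2d+1}{\rho}\Big)\eta\le K\Pr(\text{a test fails}),$$
where $K=O(\log^2g)$.

Let $N_i$ be zero if some test of position $i$ fails, and otherwise let it be the number of straying tests in $i$. The event $N_i\ge j$ requires that the first $j$ tests that fail or stray all stray. So $\Pr(N_i\ge j)\le(K/(K+1))^j$, which gives
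$$\mathbb E\big[(1+1/(2K))^{N_i}\big]\le2.$$
The $N_i$ are independent, so $\Pr(\sum_iN_i\ge t)\le2^{2k}(1+1/(2K))^{-t}$. Take $t=O(Kk\log g)$ large enough for a union bound. With probability at least $0.9$, every pattern then has $\sum_iN_i=O(k\log^3g)$.

Now let $W$ be consistent, and extend its hub labels arbitrarily to all hubs. No test in a position of $W$ fails, because every item comes from a word. If such a test does not stray, its atom in $\mathrm{at}(W)$ belongs to $\mathrm{at}(C)$. This proves (c).

The three failure probabilities sum to less than one. ∎

**Lemma 7.** *The function $r_{\mathcal E}$ is monotone and submodular, and $0\le r_{\mathcal E}(Z)\le|Z|$. Moreover:*

- *(a) If the word $X$ is exempt, then $r_{\mathcal E}(\mathrm{at}(X))=kg$.*
- *(b) If the center $C$ is not exempt, then $r_{\mathcal E}(Z)\le4\nu+|Z\setminus\mathrm{at}(C)|$.*

*Proof.* Let $1\le|J|\le g^3$, and take the member of $J$ given by Lemma 5(c). Any atom that it shares with another member avoids the nodes of its private views. By Lemma 6(b) there are at most $2\nu$ such atoms. Removing this member and repeating, we get
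$$\sum_{C\in J}|\mathrm{at}(C)|-|\mathrm{at}(J)|\le2\nu|J|. \tag{1}$$
In particular $\phi(Z,J)\ge2\nu|J|$, so $r_{\mathcal E}\ge0$. The choice $J=\emptyset$ gives $r_{\mathcal E}(Z)\le|Z|$. Monotonicity is immediate.

For submodularity, take two sets $Z,Z'$. If either has value $kg$, the inequality follows from monotonicity. Otherwise let $J,J'$ attain their values. Since $\phi$ is a coverage function plus a modular function,
$$\phi(Z,J)+\phi(Z',J')\ge\phi(Z\cup Z',J\cup J')+\phi(Z\cap Z',J\cap J').$$
The last term is at least $r_{\mathcal E}(Z\cap Z')$. The term before it is at least $r_{\mathcal E}(Z\cup Z')$. This holds by definition if $|J\cup J'|\le g^2$, and otherwise the term is at least $2\nu g^2\ge kg$.

For (a), note that $\phi(\mathrm{at}(X),\emptyset)=kg$. For nonempty $J\not\ni X$, applying (1) to $J+X$ gives
$$\phi(\mathrm{at}(X),J)\ge kg+4\nu|J|-2\nu(|J|+1)\ge kg.$$
For (b), take $J=\{C\}$. ∎

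*Proof of Proposition 1.* The claims about the constraint were checked in Section 3.1. Composing a monotone submodular function with a union map preserves both properties, so $F$ is monotone and submodular. By Lemma 7(a), each group has value $kg/g=k$.

Let $W$ be feasible and take $C$ from Lemma 6(c). Remove from $W$ the items whose word is $C$, and call the rest $W'$. Single items have value at most $1$, so
$$F(W)\le F(W')+\max_G|W\cap G|.$$
Each item of $W'$ lies in $W'_{\mathcal E}$ with probability $1/g$, independently of whether $C$ is exempt. Use Lemma 7(b) when $C$ is not exempt, and $r_{\mathcal E}(Z)\le|Z|$ when it is. This gives
$$F(W')\le4\nu+\frac{|\mathrm{at}(W)\setminus\mathrm{at}(C)|}{g}+\frac1g\cdot\frac{kg}{g}=O\Big(\frac{k\log^3g}{g}\Big).\qquad∎$$

### 3.3 Bounding the competitive ratio

**Lemma 8.** *Let $k$ be large and $2\le g\le k/\log k$. Suppose that the items of $g^k$ disjoint groups of size $k$ arrive in random order. Each item is* live *independently with probability $1/g$, and this is revealed on arrival. Then:*

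- *(a) Some group is entirely live with probability at least $1-1/e$.*
- *(b) For any algorithm with a buffer of size $L\le2^{k/g}$, the largest number of live items from one group in the final buffer has expectation $O(k/g)$.*

*Proof.* Part (a) holds because $(1-g^{-k})^{g^k}\le1/e$.

For (b), call an arrival a *hit* if its group already has an item in the buffer. When $j$ items remain, the next arrival is a hit with probability at most $Lk/j$. With $n=kg^k$, the expected number of hits is therefore at most $Lk(1+\ln n)\le Lk^3$.

Condition on the history up to a hit. By Lemma 2, the probability that at least $6k/g$ live items of that group arrive later is at most $2^{-6k/g}$.

If the final buffer has at least $6k/g+2$ live items of one group, then the second of them was a hit of this kind. This has probability at most $Lk^32^{-6k/g}\le k^{-2}$. ∎

*Proof of Theorem 1.* We may assume that $p$ is large. Choose an integer $g=\sqrt p\,2^{-O(\sqrt{\log p})}$, with $g\le\sqrt p$, so that the edges in Proposition 1 have size at most $p$.

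Choose live items as in Lemma 8, and let $f(S)$ be the $F$-value of the live items in $S$. Give the algorithm $F$ and the hypergraph in advance, and tell it on each arrival whether the item is live. This information answers every permitted query.

By Proposition 1 and Lemma 8,
$$\mathbb E[\mathrm{OPT}]\ge(1-1/e)k,\qquad\mathbb E[\mathrm{ALG}]=O(k\log^3g/g).$$
So for some choice of the live items, the ratio is $O(\log^3g/g)\le2^{O(\sqrt{\log p})}/\sqrt p$. Finally, $n=kg^k\le2^{k^2}$. ∎

## 4 Hypergraph Matching Constraints: the Algorithm

We first treat a simpler setting. Each item has one of $U\ge2$ *types*. We are given a downward-closed family of feasible sets of types, each of size at most $k$. A set of items is feasible if their types are distinct and form a feasible set.

For now, assume that every single item has value at most $1$. Call a feasible set $I$ *perfect* if $f(I)=|I|$. Subsets of perfect sets are perfect. We also assume that the algorithm is given a number $\kappa$ such that a perfect set of size $\kappa$ exists.

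### 4.1 Algorithm description

Put
$$b=\lceil30\sqrt{\log U}\,\rceil,\quad\theta=\frac1{20b},\quad R=\Big\lceil\frac{4k^3\log U}{\theta^2}\Big\rceil,\quad\Lambda=\big\lceil6R\ln\big(10U(n+1)^{k+b}\big)\big\rceil.$$
By sorting $n$ uniform random numbers, we may give the items independent uniform arrival times in $[0,1]$. Divide the first third of the time into equal blocks $Y_1,\dots,Y_{2R}$. Call the other two thirds $V$ and $V'$.

**Definition 2 (Greedy).** For a feasible set $T$ of types, $\mathrm{Greedy}(T,Y)$ starts with $W=\emptyset$ and scans the block $Y$. It adds $x$ to $W$ if the type of $x$ is in $T$, that type is still unused, and $\Delta(x|W)\ge\theta$.

**Definition 3 (Bundles).** For a type $\tau$ and a set $P\subseteq Y_1$, the *bundle* $B(\tau,P)$ is built by scanning the items of type $\tau$ in $Y_1$. An item is added if its marginal value over $P$ and the items already added is at least $1/2$. The scan stops when $b$ items have been added, and the bundle is then *full*.

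**Definition 4 (Filters).** A *fingerprint* is a sequence of at most $\kappa/b^2$ types. Starting from $P=\emptyset$, replace $P$ by $P\cup B(\tau,P)$ for each type $\tau$ in the sequence. For the final $P$, the associated *filter* is the set of all items $x$ whose type $\tau$ satisfies
$$B(\tau,P)\text{ is not full}\qquad\text{and}\qquad\Delta\big(x\,|\,P\cup B(\tau,P)\big)\ge1/2.$$

**Algorithm 1.**

1. Observe $Y_1,\dots,Y_R$. Find a feasible set $\hat T$ of types that maximizes the average value of Greedy on these blocks.
2. Shortlist the items of $\mathrm{Greedy}(\hat T,Y_j)$ for $R<j\le2R$.
3. Observe $V$. Find a filter $\Phi$ such that $\Phi\cap V$ contains a perfect set of size at least $\kappa/8$.
4. If there is one, shortlist the items of $\Phi\cap V'$, stopping after $U\Lambda$ items.

The shortlist has size at most $Rk+U\Lambda\le U\,\mathrm{poly}(k,\log U)\log n$.

### 4.2 Analysis of the algorithm

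**Proof overview.** If Greedy does well on the optimal types, Step 2 succeeds. Otherwise a set of value $O(\theta\kappa)$ nearly covers all sampled items of most optimal types. Each full bundle recovers value $\Omega(1/\theta)$ from this set, so a fingerprint of length $O(\theta^2\kappa)$ replaces it. For $\theta\approx1/\sqrt{\log U}$, there are few enough fingerprints to choose one on $V$ and trust it on $V'$.

Let $O$ be a perfect set of size $\kappa$, and let $T^*$ be its set of types.

**Lemma 9.** *If $W=\mathrm{Greedy}(T^*,Y_1)$ has $f(W)<\theta\kappa/20$, then some filter contains at least $3\kappa/4$ items of $O$.*

*Proof.* We have $|W|<\kappa/20$, so the set $T'\subseteq T^*$ of unused types has more than $19\kappa/20$ members. Every $x\in Y_1$ with type in $T'$ has $\Delta(x|W)<\theta$.

Start from $P=\emptyset$. While some type in $T'$ has a full bundle, append that type to the sequence and add its bundle to $P$. After $j$ steps,
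$$jb/2\le f(P)\le f(W)+jb\theta.$$
Hence $j\le\kappa/b^2$. The process therefore ends with a valid fingerprint, and no type in $T'$ has a full bundle.

Let $Z=P\cup\bigcup_{\tau\in T'}B(\tau,P)$. Then
$$f(Z)\le f(W)+\theta(\kappa+\kappa b)\le\kappa/10.$$
Let $O^-$ consist of the items of $O$ that have type in $T'$ and lie outside the filter. Each has marginal value below $1/2$ over $Z$. So
$$|O^-|=f(O^-)\le\kappa/10+|O^-|/2,$$
which gives $|O^-|\le\kappa/5$. The filter thus contains at least $19\kappa/20-\kappa/5=3\kappa/4$ items of $O$. ∎

**Lemma 10.** *Every filter is disjoint from $Y_1$. With probability at least $0.9$, every filter has at most $U\Lambda$ items.*

*Proof.* If a bundle is not full, its scan saw every item of its type in $Y_1$. Each was added or had marginal value below $1/2$. The first claim follows by submodularity.

A filter is a union of at most $U$ sets of the form
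$$\{x\text{ of type }\tau:\Delta(x|Z)\ge1/2\},\qquad|Z|\le k+b.$$
There are at most $U(n+1)^{k+b}$ sets of this form, and they do not depend on the arrival times. One with more than $\Lambda$ items avoids $Y_1$ with probability at most $e^{-\Lambda/(6R)}$. A union bound finishes the proof. ∎

**Proposition 2.** *If $\kappa\ge1000$, the best feasible subset of the shortlist has expected value $\Omega(\kappa/\sqrt{\log U})$.*

*Proof.* First suppose that $f(\mathrm{Greedy}(T^*,Y_1))\ge\theta\kappa/20$ with probability at least $1/2$. Let $a(T)$ and $a'(T)$ be the average values of Greedy on the first and last $R$ blocks. Then $\mathbb E[a(\hat T)]\ge\mathbb E[a(T^*)]\ge\theta\kappa/40$.

The joint law of the blocks is unchanged if each pair $Y_j,Y_{R+j}$ is swapped independently with probability $1/2$. Given the unordered pairs, $a(T)-a'(T)$ is therefore an average of $R$ independent symmetric variables in $[-k,k]$. There are at most $(U+1)^k$ sets $T$, so Hoeffding's maximal inequality gives
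$$\mathbb E\max_T\big(a(T)-a'(T)\big)\le k\sqrt{\frac{2k\ln(U+1)}{R}}\le\theta.$$
Thus the best solution from Step 2 has expected value at least $\theta\kappa/40-\theta=\Omega(\theta\kappa)$.

In the remaining case, the conclusions of Lemmas 9 and 10 both hold with probability at least $0.4$. Condition on such a $Y_1$, which fixes all the filters. Their number is at most $(U+1)^{\kappa/b^2}\le2^{\kappa/450}$.

In each filter $\Phi$ fix a largest perfect set $I_\Phi$. Its items fall independently, and each lands in $V$ with probability at least $1/3$. The same holds for $V'$. By Lemma 2, except with probability
$$2\cdot2^{\kappa/450}e^{-\kappa/192}<0.1,$$
every $I_\Phi$ of size at least $\kappa/8$ has at least a sixth of its items in each of $V$ and $V'$.

In that event, the filter of Lemma 9 qualifies in Step 3. Whichever filter $\Phi$ is chosen has $|I_\Phi|\ge\kappa/8$. So Step 4 shortlists a perfect set of size at least $\kappa/48$. ∎

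*Proof of Theorem 2.* We first introduce types. Hash each vertex independently to one of $2p^2k$ buckets, and let the type of an item be the set of buckets of its edge. Declare a set of at most $k$ types feasible if they are pairwise disjoint. Then $U\le(2p^2k+1)^p$, and every set of items that is feasible in this sense is a matching.

An optimal edge shares a bucket with another optimal edge with probability at most $1/2$. By Lemma 1, the new optimum $\mathrm{OPT}'$ has expectation at least $\mathrm{OPT}/2$. Fix the hash function.

We next remove the assumptions on $f$ and $\kappa$. For $w>0$, define
$$f_w(S)=\min_{Z\subseteq S}\big(f(Z)/w+|S\setminus Z|\big).$$
This standard truncation is monotone and submodular. It is at most $f/w$, and it gives single items value at most $1$.

Let $v$ be the largest value of a single item. We run the classical secretary rule, which gives $\mathrm{ALG}\ge v/e$. In parallel, we record the largest single value $v'$ seen before time $1/2$. If $v'>0$, we run Algorithm 1 on the later items with objective $f_w$, for every $\kappa\in[k]$ and every $w=v'/2^j$ with $1\le j\le\lceil\log k\rceil$. The combined shortlist has size $(pk)^{O(p)}\log n$.

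With probability $1/2$, a fixed item of value $v$ arrives before time $1/2$. Condition on this, so that $v'=v$. The optimum $\mathrm{OPT}''$ of the later items has expectation at least $(\mathrm{OPT}'-v)/2$.

Condition further on the set of later items. Order an optimal solution among them, and give each item its marginal value over its predecessors. Marginals of at most $v/k$ contribute at most $v$ in total. So for one of our values $w$, the set $O$ of items with marginal in $(w,2w]$ satisfies
$$2w|O|\ge\frac{\mathrm{OPT}''-v}{\lceil\log k\rceil}.$$
Every $Z\subseteq O$ has $f(Z)\ge w|Z|$, so $O$ is perfect for $f_w$. Proposition 2 applies unless $|O|<1000$, and in that case $w|O|\le1000v$. Altogether, for absolute constants $c_1,c_2>0$,
$$\mathrm{ALG}\ge\max\Big\{\frac ve,\ \frac{c_1}{\sqrt{\log U}}\Big(\frac{\mathrm{OPT}'}{\log k}-c_2v\Big)\Big\}=\Omega\Big(\frac{\mathrm{OPT}'}{\sqrt{\log U}\,\log k}\Big).$$
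Since $\log U=O(p\log(pk))$, the theorem follows. ∎

Corollary 1 follows from the two theorems, because in its range $\log(pk)=p^{o(1)}$ and $\log n\le k^2$.

**Remark 1.** The shortlist in Theorem 2 cannot be replaced by $\mathrm{poly}(p,k,\log n)$. Use a single hub with labels of length $\lceil k\log k\rceil$, read by all $k$ positions, and let the objective count live items. Lemma 4 allows $k=p\,2^{-O(\sqrt{\log p})}$, and every matching lies within one group. For $p\le L\le2^{k/2}$, Lemma 8 with $g=\lfloor k/\log L\rfloor$ bounds the ratio by $p^{-1+o(1)}\log L$. This is the incompatible-group instance of [4, 8].

**Remark 2.** Theorem 1 needs both submodularity and a limit on the shortlist. For a linear objective, hashing as above and running one secretary rule per type gives a constant ratio with $(pk)^{O(p)}$ items. For a submodular objective, each feasible set of types defines a partition matroid. Running the matroid algorithm of [14] on all of them gives a constant ratio with $(pk)^{O(pk)}$ items.

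## A Missing Proofs in the Lower Bound

### A.1 Proof of Lemma 4

We may assume that $m$ is a power of two, and identify $[m]$ with $\mathbb F_2^{\log m}$. Let $r=\lceil\sqrt{\log m}\,\rceil+2$, and let $q$ be the least integer with $q^{r-2}\ge rm$.

The squared norm takes at most $rq^2$ values on $\Omega=\{0,\dots,q-1\}^r$. As in Behrend's construction, $\Omega$ therefore contains distinct points $w_c$, $c\in\mathbb F_2^{\log m}$, of equal norm.

Regard $\sigma$ as a function $\mathbb Z^r\to\{0,1\}$ supported on these points. For $v\in\Omega-\Omega$, put $y_v(\sigma)=\sum_c\sigma(v+w_c)\,c$. Define
$$Q(\sigma,a)=\{(v,\ a+y_v(\sigma)):v\in\Omega-\Omega\}.$$
This set has size at most $(2q)^r=m2^{O(\sqrt{\log m})}$. For $a\ne a'$, the sets $Q(\sigma,a)$ and $Q(\sigma,a')$ are disjoint.

Now let $\sigma\ne\sigma'$ and $c=a+a'$. Among the points where $\sigma$ and $\sigma'$ differ, choose $z$ minimizing $\langle z,w_c\rangle$, and put $v=z-w_c$. For $c'\ne c$, equality of the norms gives $\langle v+w_{c'},w_c\rangle<\langle z,w_c\rangle$. So $\sigma$ and $\sigma'$ agree at $v+w_{c'}$.

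Hence $y_v(\sigma)+y_v(\sigma')=c$, and $Q(\sigma,a)$ meets $Q(\sigma',a')$. ∎

### A.2 Proof of Lemma 5

A *symbol* is a link together with a label. Let $\mathrm{sym}(Z)$ be the number of symbols used by a set $Z$ of views.

**Step 1: the allowed views.** We find allowed views that admit at least $g^k$ words and satisfy two conditions.

- **(D)** Distinct allowed views at one node differ on more than $d/4$ links.
- **(S)** If $Z$ is a set of at least $\nu/2$ allowed views, with at most $g^3$ at each node, then $d|Z|-2\,\mathrm{sym}(Z)\le2\rho d|Z|$.

Select each view independently with probability $\pi=2^{-(1-\rho)dD/2}$. Allow a selected view if no other selected view at its node differs from it on at most $d/4$ links. Then (D) holds.

Since $\pi\,2^d2^{dD/4}\le1/2$, each view is allowed with probability at least $\pi/2$, independently across nodes. So the expected number of words is at least $2^{-\nu}M$, where $M=2^{\rho dD\nu/2}$.

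We now bound the contribution to this expectation from outcomes that violate (S). Define
$$\delta(Z)=D\,\mathrm{sym}(Z)-(1-\rho)\frac{dD}{2}|Z|.$$
This function is submodular. Let $X$ be the set of $\nu$ views given by a labeling of all links. Then $2^{\delta(X)}=M$, and $\delta\ge0$ on subsets of $X$. A set $Z$ of $z$ views that violates (S) has $\delta(Z)<-\rho dDz/2$. Hence
$$2^{\delta(X\cup Z)}\le M\,2^{-\rho dDz/2}\le M\,g^{-gdz/2}.$$

Order the views of $X\cup Z$ at each node. The *shape* of $(X,Z)$ records their number, their membership in $X$ and $Z$, and which views use equal symbols on each link. As $|X\cup Z|\le3z$, there are at most $g^{20dz}$ shapes.

For one shape, the expected number of pairs $(X,Z)$ whose views are all selected is at most $2^{\delta(X\cup Z)}$. So the outcomes that violate (S) contribute at most
$$M\sum_{z\ge\nu/2}g^{(20-g/2)dz}\le2^{-\nu-1}M$$
to the expected number of words. Some outcome therefore satisfies (S) and has at least $2^{-\nu-1}M\ge g^{g\nu}\ge g^k$ words. Fix it.

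**Step 2: the centers.** Let $Z$ be the union of $j\le g^3$ near-words. The *degree* of a symbol is the number of views in $Z$ that use it.

Call a symbol *broken* if one of the near-words uses it at one end of its link and omits the other end. There are at most $\rho d\nu j$ broken symbols. Every other symbol of $Z$ has degree at least two. As $|Z|\le\nu j$, condition (S) gives
$$\sum_{s:\ \deg s\ge3}(\deg s-2)\le3\rho d\nu j. \tag{2}$$

Take two near-words $X,X'$. Let $A$ be the set of nodes where they share a view, and let $S$ be the set where they have different views. Let $T$ be the set of remaining nodes, so $|T|\le\mathrm{miss}(X)+\mathrm{miss}(X')\le2\rho\nu$.

Suppose that $|S|>\nu/10$. Each link between $A$ and $S$ carries a symbol of degree three, so by (2) there are at most $6\rho d\nu$ such links. By Lemma 3 there are at least $0.09\,d|A|-d|T|$. Thus $|A|\le100\rho\nu\le\nu/10$.

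Suppose instead that $|S|\le\nu/10$. By (D), each node of $S$ has more than $d/4$ links on which its two views differ. All these links end in $S\cup T$. Lemma 3 gives $d|S|/4\le0.11\,d|S|+d|T|$, and so $|S|\le8|T|$.

Call $X$ and $X'$ *close* if they share more than $\nu/10$ views. By the two cases, close near-words share views at all but $9(\mathrm{miss}(X)+\mathrm{miss}(X'))\le18\rho\nu$ nodes. It follows that closeness is an equivalence relation, and that distinct words are not close.

From each class, choose a center that omits the fewest nodes. This proves (a) and (b). Moreover, distinct centers share at most $\nu/10$ views.

**Step 3: private views.** Let $Z$ be the union of $j\le g^3$ distinct centers. The *owners* of a view are the members of this family that contain it. Call a symbol *clean* if it has degree two and its two views have the same owners.

Every unbroken symbol of degree two is clean. By (2), the degrees of the symbols that are not clean therefore sum to at most
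$$3\cdot3\rho d\nu j+2\rho d\nu j=11\rho d\nu j.$$

Let $Z_2$ be the set of views with at least two owners, and partition it by owner set. The views of one part lie at distinct nodes, and there are at most $\nu/10$ of them. A clean symbol at such a view leads to another view of the same part. By Lemma 3, at most $0.11\,d|Z_2|$ of the $d|Z_2|$ incidences between these views and their symbols are clean. Hence $|Z_2|\le13\rho\nu j$.

So some member of the family has at least
$$|Z|/j-13\rho\nu \tag{3}$$
private views.

Let $z_j$ be the minimum of $|Z|/(j\nu)$ over families of $j$ centers. Then $z_1\ge1-\rho$. For $j\ge2$, removing the member just found gives
$$|Z|\ge(j-1)\nu z_{j-1}+|Z|/j-13\rho\nu,$$
and so $z_j\ge z_{j-1}-13\rho/(j-1)$. For $j\le g^3$ this yields
$$z_j\ge1-\rho-13\rho(1+3\ln g)\ge0.9.$$
The quantity (3) is therefore at least $\nu/2$, which proves (c). ∎
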